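# Prescribing the Convergence Regions of Accelerated Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DAGT-HB and DAGT-NES add heavy ball and Nesterov momentum to distributed aggregative gradient tracking. They are known to converge when the step size $\alpha$ and the momentum $\beta$ are small, and their exact parameter boundaries were left open. We study the *convergence region* of a fixed problem, which is the set of pairs $(\alpha,\beta)$ for which the method converges from every initial point.

Under the standard assumptions, which allow nonconvex local costs, the region can be prescribed throughout the window $C/L\le\alpha\le(1-\beta)^2/(4\mu)$. Here $C$ is an absolute constant, $L$ bounds the gradient Lipschitz constants, and $\mu$ is the strong convexity constant. Any two countable unions of closed subsets of the window that agree at $\beta=0$ are, within the window, exactly the failure sets of the two methods on a single problem. This problem has two agents, exact averaging and global cost $\frac\mu2\|x\|^2$.

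For quadratic problems we find exactly one obstruction. Given disjoint compact parameter sets $S$ and $U$, a method can converge on $S$ and fail on $U$ if and only if $S$ encloses no point of $U$. The quadratic examples have convex local costs, and their size and Lipschitz constants depend on the two sets.

## 1 Introduction

In distributed aggregative optimization, each agent controls its own decision and pays a cost that also depends on an average of quantities produced by all agents. Li, Xie and Hong [2] introduced the problem and solved it by distributed aggregative gradient tracking (DAGT). Liu, Chen, Cai, Xu and Chu [1] added the momentum terms of Polyak [3] and Nesterov [4], which gives DAGT-HB and DAGT-NES.

The parameter conditions in [1] come from applying the Jury test to a $4\times4$ matrix of problem constants. The authors note that these conditions are conservative. They leave the true boundaries open and recommend further tuning on the problem at hand [1, Remarks 3 and 5]. They also compare the three methods on a decoupled quadratic example and leave the general comparison open [1, Remark 7].

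Most sharp results on such questions concern the worst case over a class of problems. Lessard, Recht and Packard [5] found a cycle of the heavy ball method on a strongly convex function. Goujaud, Dieuleveut and Taylor [6, 7] studied the parameters for which some function produces a cycle. Recent work treats more general momentum rules [8] and delayed gradients [9], and gives exact worst-case rates for consensus gradient tracking [10]. In a worst-case analysis the bad problem may change with the parameters. Tuning keeps the problem fixed, so it depends on a different set.

For a fixed linear system, this set is a classical object in control. It can be disconnected, and D-decomposition bounds its number of components [11]. The edge theorem [12] shows that stability of a polytope of polynomials is decided on its edges. We know of no earlier description of which sets can occur for a gradient tracking or momentum method. Our contributions are as follows.

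1. **Smooth costs (Theorem 1).** In the window $C/L\le\alpha\le(1-\beta)^2/(4\mu)$, the failure sets of DAGT-HB and DAGT-NES can be any two $F_\sigma$ sets that agree at $\beta=0$. The network, dimension, global cost and Lipschitz constants do not depend on the sets. One local cost is nonconvex, as [1, 2] permit. For example, DAGT may converge globally at exactly the irrational step sizes in the window. For $\beta$ bounded away from one, the lower edge $C/L$ is optimal up to a constant (Proposition 1).

2. **Quadratic costs (Theorem 2).** For disjoint compact sets $S$ and $U$, some quadratic problem converges on $S$ and fails on $U$ if and only if $U$ lies in the unbounded component of $\mathbb R^2\setminus S$. The examples have convex local costs, nearly exact averaging and global condition number near one. Their size and one Lipschitz constant depend on $S$ and $U$.

3. **Comparison of the methods (Proposition 2).** On every quadratic problem, convergence of DAGT-HB along an explicit segment implies convergence of DAGT-NES at the corresponding parameter pair.

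The use of cycles to certify failure follows [5–7]. The necessity part of Theorem 2 adapts the root-moving argument behind the edge theorem [12]. The sufficiency part uses the view, familiar from [13, 14], that stability means that a holomorphic function omits a set.

Section 2 fixes the setting. Sections 3 and 4 treat smooth and quadratic costs. Section 5 discusses the window and compares the methods. Section 6 gives a small example, and Section 7 concludes.

## 2 Preliminaries and Problem Setup

### 2.1 Basic Notations

Norms are Euclidean, $t_+=\max\{t,0\}$, $\mathrm i$ is the imaginary unit, and $\mathbb D$ is the open unit disc. The generating function of a sequence $(x_k)$ is $\hat x(w)=\sum_{k\ge0}x_kw^k$. An $F_\sigma$ set is a countable union of closed sets. Open, closed and countable subsets of the plane are all $F_\sigma$.

### 2.2 Graph Theory

The $N$ agents communicate through a nonnegative weight matrix $A$. Put $K_N=\frac1N\mathbf 1\mathbf 1^\top$, $\mathcal A=A\otimes I_d$, $\mathcal K=K_N\otimes I_d$ and $\rho=\|A-K_N\|$. The case $A=K_N$ is exact averaging.

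**Assumption 1.** $A$ is symmetric and doubly stochastic, and $\rho<1$.

### 2.3 Problem Formulations

The problem is

$$\min_{x\in\mathbb R^n}F(x)=\sum_{i=1}^Nf_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d. \tag{1}$$

Write $f(x,u)=\sum_if_i(x_i,u_i)$ for $u\in\mathbb R^{Nd}$, and let $\phi(x)$ be the stack of the $\phi_i(x_i)$. The next three assumptions are those of [1].

**Assumption 2.** $F$ is $\mu$-strongly convex, and $\nabla_1f(x,u)+\nabla\phi(x)\mathcal K\nabla_2f(x,u)$ is $L_1$-Lipschitz for the norm $\|x\|+\|u\|$.

**Assumption 3.** $\nabla_2f$ is $L_2$-Lipschitz for the same norm.

**Assumption 4.** $\phi$ is differentiable and $\|\nabla\phi\|\le L_3$.

Let $\Pi=(0,\infty)\times[0,1)$. For $p=(\alpha,\beta,\nu)\in\Pi\times\{0,1\}$, consider

$$y_k=x_k+\nu\beta(x_k-x_{k-1}),\qquad x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha g_k, \tag{2}$$

where

$$\begin{aligned}
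g_k&=\nabla_1f(y_k,u_k)+\nabla\phi(y_k)s_k,\\
u_{k+1}&=\mathcal Au_k+\phi(y_{k+1})-\phi(y_k),\\
s_{k+1}&=\mathcal As_k+\nabla_2f(y_{k+1},u_{k+1})-\nabla_2f(y_k,u_k).
\end{aligned}\tag{3}$$

A *run* starts from arbitrary $x_{-1},x_0$, with $u_0=\phi(y_0)$ and $s_0=\nabla_2f(y_0,u_0)$. By induction,

$$\mathcal Ku_k=\mathcal K\phi(y_k),\qquad \mathcal Ks_k=\mathcal K\nabla_2f(y_k,u_k). \tag{4}$$

The case $\nu=0$ is DAGT-HB. The case $\nu=1$ is DAGT-NES, whose momentum is called $\gamma$ in [1]. There $x_0,y_0$ are chosen freely, which produces the same sequences $(y_k)$. Both methods reduce to DAGT at $\beta=0$.

**Definition 1.** The convergence region $\Omega_\nu$ of a problem is the set of $(\alpha,\beta)\in\Pi$ for which every run converges to the minimizer $x^*$ of (1).

Define

$$n_p(w)=1+\nu\beta(1-w),\qquad \lambda_p(w)=\frac{(1-w)(1-\beta w)}{\alpha w\,n_p(w)}.$$

The polynomial $n_p$ has no zero in $\overline{\mathbb D}$. Substitution shows that, for $0<|w|\le1$, recursion (2) is solved by

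$$x_k=w^{-k}x_0,\qquad y_k=n_p(w)x_k,\qquad g_k=-\lambda_p(w)y_k. \tag{5}$$

For general sequences, (2) reads

$$(1-w)(1-\beta w)\hat x=x_0-\beta wx_{-1}-\alpha w\hat g,\qquad \hat y=n_p\hat x-\nu\beta x_{-1}. \tag{6}$$

Finally, put

$$P_\mu=\{(\alpha,\beta)\in\Pi:\ \alpha\mu\le(1-\beta)^2/4\}.$$

We need two elementary lemmas, which are proved in the Appendix.

**Lemma 1.** *Let $(\alpha,\beta)\in P_\mu$. Then $(1-w)(1-\beta w)+\alpha\mu w\,n_p(w)$ has no zero in $\overline{\mathbb D}$, and*

$$\frac{\mu}{\mu+\lambda_p(w)}=\sum_{t\ge1}h_tw^t,\qquad h_t>0,\qquad\sum_{t\ge1}h_t=1.$$

*If (2) holds with $g_k=\mu(y_k-\theta_k)$, then*

$$y_k=\varepsilon_k+\sum_{t=1}^kh_t\theta_{k-t}, \tag{7}$$

*where $\varepsilon_k\to0$ linearly. If $\theta_k=0$ for all large $k$, then $x_k\to0$ linearly.*

**Lemma 2.**

*(a) For fixed $\nu$, the map $(\alpha,\beta)\mapsto\lambda_p(-\mathrm i)$ is injective on $\Pi$ and takes values in the open upper half-plane.*

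*(b) The pair $(\lambda_p(-\mathrm i),\lambda_p(-1))$ determines $(\alpha,\beta)$. If $\beta>0$, it also determines $\nu$.*

*(c) On $P_\mu$ we have $\alpha(\mu+\lambda_p(-\mathrm i))\in[-2,-\frac12]+\mathrm i[0,1]$ and $\alpha(\mu+\lambda_p(-1))\in[-4,-1]$.*

## 3 Smooth Costs

In our construction the first agent has a decision $(\xi,\eta)\in\mathbb R\times\mathbb R^3$. While $\xi$ is large, the tracking error can drive $\eta$ with period four, and the response reveals $p$. The coordinate $\xi$ can stay large only if this response lies in a prescribed set. Otherwise $\xi$ decays and switches the drive off.

**The response.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $Q(\zeta,t)=(\mathrm i\zeta,-t)$ and $b=(1,1)$. For $(\alpha,\beta)\in P_\mu$, put

$$r(p)=\left(\frac1{\mu+\lambda_p(-\mathrm i)},\ \frac1{\mu+\lambda_p(-1)}\right).$$

By Lemma 2(c), all points $r(p)/a$ with $a\le\alpha\le2a$ lie in one compact set that is independent of $\mu$ and $a$. The complex coordinates of this set are nonzero and lie in a sector of opening $\arctan2<\pi/2$. We can therefore fix a compact neighborhood $B$ of the set such that $\{0\},B,QB,Q^2B,Q^3B$ are pairwise disjoint.

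**Fixed cutoffs.** Indices $j$ are taken modulo $4$. Fix smooth, compactly supported functions $\chi,\chi_*:\mathbb R^3\to[0,1]$ that equal $1$ near $B$ and near $0$, respectively. Choose them so that $\chi_*$ and the four functions $\chi_j=\chi\circ Q^{-j}$ have disjoint supports. Put

$$\vartheta_j=\chi_{j-1}+\chi_*,\qquad \Gamma(\eta,\eta')=\sum_{j}\chi_j(\eta)\vartheta_j(\eta')\langle Q^jb,\eta\rangle,\qquad t_0=1+2\sup|\Gamma|.$$

Fix also smooth functions $\omega,\kappa:\mathbb R\to[0,1]$ with the following properties:

- $\omega=0$ on $(-\infty,t_0]$, $\omega=1$ on $[t_0+1,\infty)$, and $|\omega'|\le2$;
- $\kappa$ is supported in $(t_0+1,t_0+4)$ and equals $1$ on $[t_0+2,t_0+3]$.

Let $\Xi(t)=\int_0^t\tau\kappa(\tau)\,d\tau$. None of these choices depends on the problem data.

**The prescribed sets.** Let $\underline a>0$. For $m\ge1$, let numbers $a_m\in[\underline a,1/\mu]$ and compact sets $E_m\subset B$ be given.

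Choose a smooth $\delta_m:\mathbb R^3\to[0,1]$ with zero set exactly $E_m$ and with first and second derivatives bounded by $1$. To obtain it, write the complement of $E_m$ as a countable union of open balls and sum their bump functions with sufficiently small positive weights. Put

$$\Theta_m(\eta,\eta')=\sum_j\chi_j(\eta)\vartheta_j(\eta')\bigl(1-\delta_m(Q^{-j}\eta)\bigr),$$

$$\Lambda_m(t,\eta,\eta')=\omega(t)\Gamma(\eta,\eta')+\Xi(t)\Theta_m(\eta,\eta').$$

We place these functions at separate scales $1\le\sigma_1<\sigma_2<\cdots$. Write $t_m(\xi)=\sqrt{\mu a_m}\,\xi/\sigma_m$. Let $\sigma_m\to\infty$ so fast that the sets $\sigma_m\bigcup_j\operatorname{supp}\chi_j$ are pairwise disjoint, and so are the intervals $\{\xi:t_0+1\le t_m(\xi)\le t_0+4\}$. Define

$$\Lambda(\xi,\eta,\eta')=\sum_{m\ge1}\frac{\sigma_m^2}{a_m}\,\Lambda_m\Bigl(t_m(\xi),\frac{\eta}{\sigma_m},\frac{\eta'}{\sigma_m}\Bigr). \tag{8}$$

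Near any point at most one summand is nonzero, so $\Lambda$ is smooth. The $m$-th summand vanishes for $\xi\le\sigma_m$. We write $\partial_1,\partial_2,\partial_3$ for the gradients in $\xi,\eta,\eta'$.

**The problem.** Take $N=2$, $A=K_2$, $x_1=(\xi,\eta)\in\mathbb R^4$, $x_2\in\mathbb R$, and

$$\phi_1=2\eta,\quad\phi_2=0,\qquad f_1(x_1,u)=\frac\mu2\|x_1\|^2-\Lambda(\xi,\eta,2\eta-u),\qquad f_2=\frac\mu2x_2^2. \tag{9}$$

### 3.1 Auxiliary Results

For a run on (9), write $y_{1,k}=(\xi_k,\eta_k)$. Put $z_k=(\xi_k,\eta_k,\eta_{k-1})$ for $k\ge1$, and $z_0=(\xi_0,\eta_0,0)$. We first compute the search direction.

**Lemma 3.** *Problem (9) has $F(x)=\frac\mu2\|x\|^2$. It satisfies Assumptions 1–4 with $L_1=L_2=C/\underline a$ and $L_3=2$, where $C$ is an absolute constant. Along every run, $g_{2,k}=\mu y_{2,k}$ and*

$$g_{1,k}=\mu y_{1,k}-\bigl(\partial_1\Lambda(z_k),\ \partial_2\Lambda(z_k)+\partial_3\Lambda(z_{k-1})\bigr), \tag{10}$$

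*where the last term is omitted at $k=0$.*

**Proof.** We have $u(x)=\eta$. Since $\chi_j\vartheta_j=0$, we have $\Lambda(\xi,\eta,\eta)=0$, which gives $F$.

The Hessians of the $\Lambda_m$ are bounded by an absolute constant. As $\mu a_m\le1$, the Hessian of the $m$-th summand in (8) is bounded by an absolute constant times $1/a_m$. The $\phi_i$ are linear and $\mu\le1/\underline a$, so the Lipschitz bounds follow.

By (3) and (4), $u_{1,k}=2\eta_k-\eta_{k-1}$ for $k\ge1$, while $u_{1,0}=2\eta_0$. Thus agent 1 evaluates $\Lambda$ at $z_k$. Put $\pi_k=\nabla_2f_1(y_{1,k},u_{1,k})=\partial_3\Lambda(z_k)$ and $\pi_{-1}=0$. The same equations give $s_{1,k}=\pi_k-\frac12\pi_{k-1}$. Hence

$$g_{1,k}=\mu y_{1,k}-\bigl(\partial_1\Lambda(z_k),\ \partial_2\Lambda(z_k)+2\pi_k\bigr)+(0,\ 2\pi_k-\pi_{k-1}),$$

which is (10). The formula for agent 2 follows from $\phi_2=0$. ∎

The next lemma shows that the perturbation can at most cancel the force that pulls a positive $\xi$ toward zero.

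**Lemma 4.** *We have $\partial_1\Lambda\le\mu\xi_+$ everywhere. For $\xi>0$, equality holds if and only if there are $m$ and $j$ such that*

$$\kappa(t_m(\xi))=1,\qquad \eta\in\sigma_mQ^jE_m,\qquad\vartheta_j(\eta'/\sigma_m)=1. \tag{11}$$

*In that case $m$ is determined by $\xi$, and*

$$\partial_2\Lambda=\frac{\sigma_m}{a_m}Q^jb,\qquad\partial_3\Lambda=0. \tag{12}$$

**Proof.** We have $\partial_t\Lambda_m=\omega'(t)\Gamma+t\kappa(t)\Theta_m$ and $0\le\Theta_m\le1$. This derivative is zero for $t\le t_0$. It is less than $t_0$ for $t_0<t\le t_0+1$, and it equals $t\kappa(t)\Theta_m$ for larger $t$.

Thus $\partial_t\Lambda_m\le t_+$, with equality at $t>0$ exactly when $\kappa(t)=\Theta_m=1$. The $\xi$-derivative of the $m$-th summand in (8) is $\sigma_m\sqrt{\mu/a_m}\,\partial_t\Lambda_m$, and $\sigma_m\sqrt{\mu/a_m}\,t_m(\xi)=\mu\xi$. This proves the inequality and criterion (11). The choice of scales makes $m$ unique.

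Under (11), both $\Theta_m$ and $\vartheta_j$ attain their maximum, so their gradients vanish. Also $\omega(t_m(\xi))=1$, and $\chi_j=1$ near $\eta/\sigma_m$. Differentiating (8) gives (12). ∎

We can now describe all runs.

**Lemma 5.** *Let $(\alpha,\beta)\in P_\mu$. If $r(p)/a_m\in E_m$ for some $m$, then problem (9) has a run of period four. Otherwise every run converges linearly to $0$.*

**Proof.** Suppose first that $r(p)/a_m\in E_m$. Choose $\xi$ with $t_m(\xi)=t_0+\frac52$, and set

$$\xi_k=\xi,\qquad\eta_k=\frac{\sigma_m}{a_m}Q^kr(p),\qquad y_{2,k}=0.$$

Each $z_k$ satisfies (11) with $j=k$. At $k=0$ this uses $\chi_*(0)=1$. By (10) and (12),

$$g_{1,k}=\Bigl(0,\ \mu\eta_k-\frac{\sigma_m}{a_m}Q^kb\Bigr).$$

By the definition of $r(p)$, the three components in $\mathbb R\times\mathbb C\times\mathbb R$ have the form (5) with $w=1,-\mathrm i,-1$. The corresponding sequence $(x_k)_{k\ge-1}$ is therefore a run, and it has period four.

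Now suppose that $r(p)/a_m\notin E_m$ for all $m$, and take any run. Write (10) as $g_{1,k}=\mu(y_{1,k}-\theta_k)$.

*Step 1: the sequence $(z_k)$ is bounded.* By (7) and Lemma 4,

$$\xi_k\le\|\varepsilon_k\|+\max_{0\le l<k}(\xi_l)_+,$$

where the empty maximum is zero. Hence $\xi_k\le\sum_l\|\varepsilon_l\|<\infty$. The run therefore meets only finitely many summands of (8), and each of them has a bounded gradient. Thus $(\theta_k)$ is bounded, and (7) shows that $(z_k)$ is bounded.

*Step 2: $\bar\xi:=\limsup\xi_k\le0$.* Assume $\bar\xi>0$. By a diagonal argument, choose $k_n\to\infty$ such that $\xi_{k_n}\to\bar\xi$ and $z_{k_n+k}$ converges for every $k\le0$. Denote the limits by $\tilde z_k=(\tilde\xi_k,\tilde\eta_k,\tilde\eta_{k-1})$. Then $\tilde\xi_k\le\bar\xi$, and dominated convergence in (7) gives

$$(\tilde\xi_k,\tilde\eta_k)=\frac1\mu\sum_{t\ge1}h_t\bigl(\partial_1\Lambda(\tilde z_{k-t}),\ \partial_2\Lambda(\tilde z_{k-t})+\partial_3\Lambda(\tilde z_{k-t-1})\bigr). \tag{13}$$

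In particular,

$$\bar\xi=\frac1\mu\sum_{t\ge1}h_t\,\partial_1\Lambda(\tilde z_{-t})\le\sum_{t\ge1}h_t(\tilde\xi_{-t})_+\le\bar\xi.$$

All $h_t$ are positive, so equality holds term by term. Thus for every $k\le-1$ we have $\tilde\xi_k=\bar\xi$, and $\tilde z_k$ satisfies (11) with one fixed $m$ and some index $j(k)$.

The point $\tilde\eta_{k-1}/\sigma_m$ lies in $Q^{j(k-1)}B$, and $\vartheta_{j(k)}$ equals $1$ there. Disjointness of the supports forces $j(k-1)=j(k)-1$. Hence $j(k)=k+j_0$ for some $j_0$.

Insert (12) into (13). Since $Q^{-1}$ multiplies the two coordinates by $-\mathrm i$ and $-1$, Lemma 1 gives

$$\frac{\tilde\eta_k}{\sigma_m}=\frac1{\mu a_m}\sum_{t\ge1}h_tQ^{k+j_0-t}b=Q^{k+j_0}\,\frac{r(p)}{a_m}\qquad(k\le-1).$$

The left side lies in $Q^{k+j_0}E_m$. So $r(p)/a_m\in E_m$, a contradiction.

*Step 3: convergence.* By Step 2, $\xi_k<1$ for all large $k$. As $\Lambda$ vanishes on $\{\xi\le1\}$, we have $\theta_k=0$ for all large $k$. Lemma 1 now gives linear convergence for both agents. ∎

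### 3.2 Main Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\mu\le L$ and*

$$W=\Bigl\{(\alpha,\beta)\in\Pi:\ \frac CL\le\alpha\le\frac{(1-\beta)^2}{4\mu}\Bigr\}.$$

*Let $U_0,U_1\subset W$ be $F_\sigma$ sets that have the same intersection with the line $\beta=0$. Then there is a problem with $N=2$, $A=K_2$, $n=5$, $d=3$, linear $\phi_i$ and $C^\infty$ local costs, not necessarily convex, such that:*

1. *$F(x)=\frac\mu2\|x\|^2$, and Assumptions 1–4 hold with $L_1=L_2=L$ and $L_3=2$.*
2. *$\Omega_\nu\cap P_\mu=P_\mu\setminus U_\nu$ for $\nu=0,1$.*
3. *On $P_\mu\setminus U_\nu$, every run of method $\nu$ converges linearly. At each point of $U_\nu$, some run has period four.*

**Proof.** If both sets are empty, use (9) with $\Lambda=0$. Otherwise take $C$ from Lemma 3 and put $\underline a=C/L$.

Write $(U_0\times\{0\})\cup(U_1\times\{1\})$ as the union of a sequence of nonempty compact sets $J_m$, with repetitions allowed. After subdividing, we may assume that $\alpha$ varies by a factor of at most two on each $J_m$. Let $a_m$ be its minimum there, and put $E_m=r(J_m)/a_m$. Then $a_m\in[\underline a,1/\mu]$, and $E_m$ is a compact subset of $B$.

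Lemma 3 gives the first assertion. For $(\alpha,\beta)\in P_\mu$, the condition $r(p)/a_m\in E_m$ means that $r(p)=r(p')$ for some $p'\in J_m$. By Lemma 2(b) and the agreement at $\beta=0$, this holds for some $m$ exactly when $(\alpha,\beta)\in U_\nu$. Lemma 5 gives the other two assertions. ∎

**Corollary 1.** *With the constants of Theorem 1, each of the following occurs on some problem.*

1. *DAGT converges from every initial point at exactly the irrational step sizes in $[C/L,1/(4\mu)]$.*
2. *DAGT converges from every initial point for all $\alpha\le1/(4\mu)$, while both accelerated methods have a cycle at every point of $W$ with $\beta>0$.*
3. *$\Omega_0\cap W$ and $\Omega_1\cap W$ are any two prescribed singletons in $W\cap\{\beta>0\}$.*

**Proof.** In each case the required failure sets are $F_\sigma$ and can be taken to agree at $\beta=0$. ∎

**Remark 1.** The class $F_\sigma$ cannot be enlarged for problems on which the iteration is $C^1$ and the optimal fixed point is linearly stable throughout $W$, on the state space defined by (4). Linear stability gives a neighborhood of attraction that is locally uniform in the parameters. By compactness, the parameters for which all runs with $\|(x_{-1},x_0)\|\le R$ converge then form a relatively open subset of $W$. Taking $R=1,2,\dots$ shows that the failure set is $F_\sigma$.

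**Remark 2.** Theorem 1 concerns convergence from every initial point. The examples are locally convergent on all of $P_\mu$. The cycles may lie far from the optimum, and we claim no uniform bound on the time before linear convergence sets in.

## 4 Quadratic Costs

Call a problem *quadratic* if Assumptions 1–4 hold, each $f_i$ is a polynomial of degree at most two, and each $\phi_i$ is affine. In this section $\nu$ is fixed, and we identify $p$ with $(\alpha,\beta)$.

Let $H_{11},H_{12},H_{21},H_{22}$ be the Hessian blocks of $f(x,u)$, and let $\Phi$ be the Jacobian of $\phi$. Define

$$\begin{aligned}
T(w)&=(1-w)(I-w\mathcal A)^{-1}=\mathcal K+(1-w)\bigl(I-w(\mathcal A-\mathcal K)\bigr)^{-1}(I-\mathcal K),\\
G(w)&=H_{11}+H_{12}T\Phi+\Phi^\top TH_{21}+\Phi^\top TH_{22}T\Phi,\\
M_p(w)&=(1-w)(1-\beta w)I+\alpha w\,n_p(w)G(w).
\end{aligned}$$

These matrices are rational and have no poles in $\overline{\mathbb D}$. Since $T(1)=\mathcal K$, the matrix $G(1)=\nabla^2F$ is positive definite.

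Our examples have scalar decisions and the convex costs

$$f_i(x_i,u)=\frac\mu2x_i^2+\frac{q_i}2u^2,\quad q_i\ge0,\qquad\phi_1(x_1)=x_1,\qquad\phi_i=0\quad(i>1). \tag{14}$$

For them, $G=\operatorname{diag}(G_{11},\mu,\dots,\mu)$, where $G_{11}=\mu+\sum_iq_iT_{i1}^2$.

### 4.1 Auxiliary Results

We begin with an exact convergence criterion.

**Lemma 6.** *For a quadratic problem, $p\in\Omega_\nu$ if and only if $\det M_p$ has no zero in $\overline{\mathbb D}$. In that case convergence is linear. If there is a zero in $\mathbb D$, some run is unbounded.*

**Proof.** Translate so that $x^*=0$. By (3) and the initialization, $\hat u$ is $T$ times the generating function of $\phi(y_k)$, and $\hat s$ is $T$ times that of $\nabla_2f(y_k,u_k)$. Hence

$$\hat g=G\hat y+\frac{c(w)}{1-w},$$

where $c$ collects the constant terms. The function $c$ is rational, has no pole in $\overline{\mathbb D}$, and satisfies $c(1)=\nabla F(0)=0$. By (6),

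$$M_p\hat x=x_0+\tilde c(w),$$

where $\tilde c$ is rational, has no pole in $\overline{\mathbb D}$, and does not depend on $x_0$. If $M_p$ is invertible on $\overline{\mathbb D}$, every run therefore converges linearly.

Conversely, for every real vector $v$, the function $M_p^{-1}v$ generates the difference of two runs. A zero of $\det M_p$ is a pole of this function for some $v$. A pole in $\overline{\mathbb D}$ prevents the Taylor coefficients from tending to zero, and a pole in $\mathbb D$ makes them unbounded. ∎

The criterion leads to the following obstruction.

**Lemma 7.** *If a compact set $S$ lies in the convergence region of a quadratic problem, then so does every bounded component $V$ of $\mathbb R^2\setminus S$.*

**Proof.** We have $\overline V\subset\operatorname{conv}S\subset\Pi$ and $\partial V\subset S$. As $V$ is open, $\beta>0$ on $V$.

Suppose the claim fails. Among all $(p,w)\in\overline V\times\overline{\mathbb D}$ with $\det M_p(w)=0$, choose one with $|w|$ minimal. Then $p\in V$. Also $w\ne0,1$, because $M_p(0)=I$ and $M_p(1)=\alpha\nabla^2F$. The number $-\lambda_p(w)$ is an eigenvalue of $G(w)$.

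*Case 1: $w$ is real.* For each $\beta'\in[\beta,1)$ there is a unique $\alpha'>0$ with $\lambda_{(\alpha',\beta')}(w)=\lambda_p(w)$, and it depends continuously on $\beta'$. This curve starts in $V$ and leaves $\overline V$ as $\beta'\to1$. It therefore meets $S$ at a point $p'$ with $\det M_{p'}(w)=0$, contrary to Lemma 6.

*Case 2: $w$ is not real.* Put $t=1-\beta w$. Then

$$\frac{\partial_\alpha\lambda_p}{\lambda_p}=-\frac1\alpha,\qquad
\frac{\partial_\beta\lambda_p}{\lambda_p}=\begin{cases}-w/t,&\nu=0,\\-1/\bigl(t(t+\beta)\bigr),&\nu=1.\end{cases}$$

The second quotient is not real, since

$$\operatorname{Im}\frac wt=\frac{\operatorname{Im}w}{|t|^2}\ne0,\qquad\operatorname{Im}\bigl(t(t+\beta)\bigr)=-\beta(2\operatorname{Re}t+\beta)\operatorname{Im}w\ne0.$$

Thus $p\mapsto\lambda_p(w)$ has an invertible real derivative.

Choose $w'$ close to $w$ with $|w'|<|w|$. The matrix $G(w')$ has an eigenvalue close to $-\lambda_p(w)$. By the implicit function theorem, this eigenvalue equals $-\lambda_{p'}(w')$ for some $p'\in V$. This contradicts the minimality of $|w|$. ∎

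For the converse we need a large supply of functions $G_{11}$.

**Lemma 8.** *Let $\mu,\epsilon>0$ and $c_1,\dots,c_J\ge0$. There is a problem (14) with $\rho<\epsilon$ and*

$$\Bigl|G_{11}(w)-\mu-(1-w^2)^2\sum_{k=1}^Jc_kw^{2k}\Bigr|<\epsilon\qquad(w\in\overline{\mathbb D}).$$

**Proof.** Let $Z$ be the symmetric matrix of order $J+2$ with $Z_{i,i+1}=\delta$, $Z_{13}=\delta^2$, and no other nonzero entries on or above the diagonal. Put $\Delta=\operatorname{diag}(\delta,\dots,\delta^{J+2})$.

As $\delta\to0$, the matrix $\Delta^{-1}Z\Delta$ tends to the nilpotent matrix with ones in the positions $(i+1,i)$ and $(3,1)$. The associated directed graph has exactly two paths from $1$ to $k+2$, of lengths $k$ and $k+1$. Hence, uniformly on $\overline{\mathbb D}$,

$$\delta^{-(k+1)}\bigl[(I-wZ)^{-1}\bigr]_{k+2,1}\longrightarrow w^k(1+w).$$

Put $q_{k+2}=c_k\delta^{-2(k+1)}$, and let all other $q_i$ be zero. Fix $\delta<\min\{1/6,\epsilon/3\}$ so small that $\sum_iq_i(1-w)^2[(I-wZ)^{-1}]_{i1}^2$ is within $\epsilon/2$ of $(1-w^2)^2\sum_kc_kw^{2k}$.

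Now pad $Z$ with zeros to order $N$, and set

$$A=K_N+(I-K_N)Z(I-K_N).$$

This matrix is symmetric and its rows sum to one. The row sums of $Z$ are at most $3\delta$, so $A_{ij}\ge(1-6\delta)/N>0$ and $\rho\le3\delta<\epsilon$.

As $N\to\infty$, both $\|ZK_N\|$ and the norm of the first column of $K_N$ tend to zero. Hence $T_{i1}\to(1-w)[(I-wZ)^{-1}]_{i1}$ uniformly on $\overline{\mathbb D}$ for $i\le J+2$. Any sufficiently large $N$ proves the claim. ∎

Convexity forces the signs $c_k\ge0$ in Lemma 8. The next lemma shows that this is no restriction for functions concentrated near $\pm\mathrm i$. Put

$$e_m(w)=\bigl(w^2(w^2-1)/2\bigr)^m.$$

On $\overline{\mathbb D}$ we have $|e_1|\le1$, with equality only at $\pm\mathrm i$.

**Lemma 9.** *Let $\psi(\zeta)=\mu+\sum_{j\ge1}\psi_j\zeta^j$ have real, absolutely summable coefficients, with $\mu>0$. There is a sequence of problems (14) with $\rho\to0$ whose entries $G_{11}^{(m)}$ satisfy*

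$$\sup_{\overline{\mathbb D}}\bigl|G^{(m)}_{11}-\psi\circ e_m\bigr|\longrightarrow0.$$

**Proof.** For $m\ge3$, put

$$R_m(\zeta)=(1-\zeta)^2\sum_{j=1}^m\Bigl(\frac\zeta2\Bigr)^{mj}\Bigl[\psi_j(\zeta-1)^{mj-2}+|\psi_j|(\zeta+1)^{mj-2}\Bigr].$$

The sum has nonnegative coefficients and no constant term. Lemma 8 therefore applies to $\mu+R_m(w^2)$ with $\epsilon=1/m$.

At $\zeta=w^2$, the first terms in the brackets contribute $\sum_{j\le m}\psi_je_m(w)^j$. For $|\zeta|=1$, put $\tau=|1-\zeta|^2/4$, so that $|1+\zeta|^2/4=1-\tau$. The second term in the $j$-th bracket then contributes a quantity of modulus

$$|\psi_j|\,\tau(1-\tau)^{mj/2-1}\le\frac{2|\psi_j|}{mj}.$$

By the maximum principle, this bound holds on the whole disc. The total error is at most

$$\frac1m+\frac2m\sum_j|\psi_j|+\sum_{j>m}|\psi_j|,$$

which tends to zero. ∎

### 4.2 Main Result

We use the uniformization theorem in the following form [15, Chapter 16]. If a domain $O\subset\mathbb C$ omits at least two points and $c\in O$, then there is a unique holomorphic covering map $\mathbb D\to O$ that sends $0$ to $c$ and has positive derivative there.

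**Theorem 2.** *Fix $\nu\in\{0,1\}$, and let $S,U$ be disjoint nonempty compact subsets of $\Pi$. The following are equivalent.*

*(a) Some quadratic problem has $S\subset\Omega_\nu$ and $U\cap\Omega_\nu=\emptyset$.*

*(b) $U$ lies in the unbounded component of $\mathbb R^2\setminus S$.*

*(c) For every $\epsilon>0$ there is a problem (14) with $\rho<\epsilon$ and with $\nabla^2F$ of condition number below $1+\epsilon$, on which every run converges linearly at each point of $S$, while some run is unbounded at each point of $U$.*

*In (c), the numbers $N$, $\mu$ and $q_i$ may depend on $S$, $U$ and $\epsilon$.*

**Proof.** Clearly (c) implies (a), and (a) implies (b) by Lemma 7. Assume (b), and choose $\mu>0$ with $S\subset P_\mu$.

*Step 1: transfer to the complex plane.* By Lemma 2(a), the map $\ell(p)=-\lambda_p(-\mathrm i)$ is a continuous injection of $\Pi$ into the open lower half-plane. Let $Y$ be the union of $\ell(S)$ and its complex conjugate, and let $O$ be the unbounded component of $\mathbb C\setminus Y$. The domain $O$ contains $\mathbb R$ and is invariant under conjugation.

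We claim that $\ell(U)\subset O$. Choose a closed rectangle $D\subset\Pi$ containing $S\cup U$. Its image $\ell(D)$ is a closed Jordan domain with boundary $\ell(\partial D)$. The exterior of $\ell(D)$ is connected. Each exterior point in the lower half-plane can thus be joined to $\mathbb R$ without meeting $Y$, and so belongs to $O$.

By (b), any $p\in U$ can be joined to $\partial D$ within $D\setminus S$. The image of this path avoids $Y$ and ends at a limit of such exterior points. Hence $\ell(p)\in O$.

*Step 2: choice of the problems.* Let $\Psi:\mathbb D\to O$ be the covering map with $\Psi(0)=\mu$ and $\Psi'(0)>0$. By uniqueness and symmetry, its Taylor coefficients are real. Since $\Psi$ is open and onto, there is $R<1$ with $\ell(U)\subset\Psi(R\mathbb D)$. The function $\psi(\zeta)=\Psi(R\zeta)$ satisfies

$$\psi(0)=\mu,\qquad\psi(\overline{\mathbb D})\cap Y=\emptyset,\qquad\ell(U)\subset\psi(\mathbb D). \tag{15}$$

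Take the problems given by Lemma 9. Since $G^{(m)}_{11}(1)\to\mu$, their condition numbers tend to one. By Lemmas 1 and 6, it remains to locate the zeros of

$$(1-w)(1-\beta w)+\alpha w\,n_p(w)G^{(m)}_{11}(w). \tag{16}$$

*Step 3: convergence on $S$.* Suppose that, for infinitely many $m$, (16) vanishes at some $(p_m,w_m)\in S\times\overline{\mathbb D}$. Pass to a subsequence with $p_m\to p$, $w_m\to w$ and $e_m(w_m)\to\zeta$. Then

$$(1-w)(1-\beta w)+\alpha w\,n_p(w)\psi(\zeta)=0.$$

If $w\ne\pm\mathrm i$, then $\zeta=0$, which contradicts Lemma 1. If $w=\pm\mathrm i$, then $\psi(\zeta)=-\lambda_p(w)\in Y$, which contradicts (15). Thus $S\subset\Omega_\nu$ for all large $m$.

*Step 4: divergence on $U$.* Suppose that, for infinitely many $m$, there is $p_m\in U$ for which (16) has no zero in $\mathbb D$. We may assume $p_m\to p\in U$.

Substitute $w=-\mathrm i(1-t/m)$. On each compact subset of $\{\operatorname{Re}t>0\}$, we have $|w|<1$ for large $m$, and

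$$e_m(w)=\bigl(1-3t/m+O(m^{-2})\bigr)^m\longrightarrow e^{-3t}.$$

Consequently,

$$\lambda_{p_m}(w)+G^{(m)}_{11}(w)\longrightarrow\psi(e^{-3t})-\ell(p)$$

locally uniformly in this half-plane. The limit is not constant. It has a zero, by (15) and the fact that $\ell(p)\ne\psi(0)$. By Hurwitz's theorem, (16) has a zero in $\mathbb D$ for large $m$, a contradiction.

Every sufficiently large $m$ therefore gives (c). ∎

**Corollary 2.** *On a quadratic problem, convergence along a simple closed curve in $\Pi$ implies convergence everywhere inside it. In contrast, for any fixed $\alpha$, the set of convergent momenta can have arbitrarily many components. The same holds for the set of convergent step sizes at any fixed $\beta$. Both effects occur with convex local costs.*

**Proof.** The first claim is Lemma 7. For the others, apply Theorem 2 to finite sets $S$ and $U$ that interlace on a line. ∎

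## 5 Discussion

We first check that the window of Theorem 1 starts at the right order of magnitude. The argument is a standard descent estimate.

**Proposition 1.** *Suppose Assumptions 1–4 hold with $A=K_N$, $L_1,L_2\le L$ and $L_3\le2$. If $\alpha\le(1-\beta)/(41L)$, then $(\alpha,\beta)\in\Omega_0\cap\Omega_1$.*

**Proof.** See Appendix 8.3. ∎

Consider these constants and $\beta\le\frac12$. Convergence is guaranteed for $\alpha\le1/(82L)$, whereas for $C/L\le\alpha\le1/(16\mu)$ it can follow any pattern allowed by Theorem 1. No condition in terms of $\mu,L_1,L_2,L_3,\rho$ can certify or exclude a single point of $W$. Knowing $F$, the $\phi_i$ and the network does not help, since all the examples share them. The true region also need not be semialgebraic, so finitely many polynomial inequalities of Jury type cannot describe it in general.

Theorem 1 also lets the two accelerated methods behave independently. On quadratic problems they are linked.

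**Proposition 2.** *Let $(\alpha,\beta)\in\Pi$. If a quadratic problem satisfies*

$$\bigl(\alpha(1+\beta-\beta\beta'),\ \beta'\bigr)\in\Omega_0\qquad\text{for all }\ \beta'\in\Bigl[\frac{\beta^2}{1+3\beta+\beta^2},\ \frac{\beta^2}{1-\beta+\beta^2}\Bigr],$$

*then $(\alpha,\beta)\in\Omega_1$.*

**Proof.** Write $p(\beta')=(\alpha(1+\beta-\beta\beta'),\beta',0)$. For $|w|=1$, put $t=1-\beta w$ and $\beta'(w)=\beta^2/(|t|^2+\beta)$. This number lies in the stated interval.

Since $2\operatorname{Re}t=|t|^2+1-\beta^2$, we have $|t+\beta|^2=(1+\beta)(|t|^2+\beta)-\beta^3$. Therefore

$$\frac t{t+\beta}=\frac{|t|^2+\beta-\beta^2w}{|t+\beta|^2}=\frac{1-\beta'(w)w}{1+\beta-\beta\beta'(w)}.$$

This says that $\lambda_{(\alpha,\beta,1)}(w)=\lambda_{p(\beta'(w))}(w)$ on the unit circle.

Deform the function $\beta'(\cdot)$ linearly to a constant $\beta'_0$ in the interval. By Lemma 6, $\det\bigl(w\lambda_{p(\beta'(w))}(w)I+wG(w)\bigr)$ never vanishes on the circle during this deformation. At the end it has winding number zero, because $\det M_{p(\beta_0')}$ has no zero in $\overline{\mathbb D}$. By the argument principle, $\det M_{(\alpha,\beta,1)}$ has no zero in $\overline{\mathbb D}$ either. ∎

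## 6 Numerical Example

A disconnected set of step sizes already occurs for two agents with convex quadratic costs, and it can be checked by hand. Let $A=K_2$, $\phi_1=2x_1$, $\phi_2=0$, and

$$f_1=13x_1^2-\tfrac{13}2x_1u+u^2,\qquad f_2=\tfrac12x_2^2.$$

The Hessian of $f_1$ is positive definite. Here $T_{11}=1-w/2$ and $G=\operatorname{diag}(8+5w+2w^2,\,1)$.

For $\beta=0$, Lemma 6 requires $\alpha<2$ and that all roots of

$$z^3+(8\alpha-1)z^2+5\alpha z+2\alpha$$

lie in $\mathbb D$. The Jury conditions for this cubic are

$$15\alpha>0,\qquad2-5\alpha>0,\qquad2\alpha<1,\qquad1-4\alpha^2>|16\alpha^2-7\alpha|.$$

For $0<\alpha<\frac25$, the last condition reduces to $(1-3\alpha)(1-4\alpha)>0$. Hence DAGT converges from every initial point exactly when

$$\alpha\in\bigl(0,\tfrac14\bigr)\cup\bigl(\tfrac13,\tfrac25\bigr).$$

Reducing the step size from $0.36$ to $0.30$ destroys convergence.

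## 7 Conclusion

In the window $C/L\le\alpha\le(1-\beta)^2/(4\mu)$, the standard assumptions allow DAGT-HB and DAGT-NES to fail on any two $F_\sigma$ sets that agree at zero momentum. For quadratic problems of unrestricted size, the only obstruction to prescribing convergence and failure of one method on disjoint compact sets is that a convergence region cannot surround a point of failure.

Two questions remain. We do not know whether convex but nonquadratic local costs can reproduce Theorem 1. We also do not know how the lower edge of the window should depend on $\beta$ as $\beta\to1$.

## 8 Appendix

### 8.1 Proof of Lemma 1

Put $a=\alpha\mu\le(1-\beta)^2/4$. The polynomial in the lemma is

$$1-(1+\beta-a)w+\beta w^2\quad(\nu=0),\qquad 1-(1+\beta)(1-a)w+\beta(1-a)w^2\quad(\nu=1).$$

Write it as $(1-\varrho_1w)(1-\varrho_2w)$. Since $a\le(1-\sqrt\beta)^2$ and $a\le(1-\beta)^2/(1+\beta)^2$, the numbers $\varrho_1,\varrho_2$ are real in both cases. Their sum is positive, their product lies in $[0,1)$, and $(1-\varrho_1)(1-\varrho_2)=a>0$. We may therefore order them so that $0\le\varrho_2\le\varrho_1<1$, with $\varrho_1>0$. Now

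$$\frac\mu{\mu+\lambda_p(w)}=\frac{aw}{1-\varrho_2w}\cdot\frac{n_p(w)}{1-\varrho_1w}.$$

For $\nu=0$, the last factor has positive Taylor coefficients. For $\nu=1$, it equals

$$1+\beta+\bigl((1+\beta)\varrho_1-\beta\bigr)\frac w{1-\varrho_1w}.$$

Here $(1+\beta)\varrho_1\ge(1+\beta)^2(1-a)/2\ge2\beta$ and $\varrho_1>0$, so the coefficients are again positive. Thus $h_t>0$, and evaluation at $w=1$ gives $\sum_th_t=1$.

Substituting $\hat g=\mu(\hat y-\hat\theta)$ into (6) gives

$$(1-\varrho_1w)(1-\varrho_2w)\hat x=aw\hat\theta+\text{a polynomial}.$$

This yields the last assertion. Together with the second identity in (6), it also yields (7). ∎

### 8.2 Proof of Lemma 2

Put $d_\beta=1+2\beta+2\beta^2$. Direct computation gives

$$\alpha\lambda_p(-\mathrm i)=\begin{cases}-(1+\beta)+\mathrm i(1-\beta),&\nu=0,\\[2pt]\bigl(-(1+\beta+2\beta^2)+\mathrm i(1+\beta)\bigr)/d_\beta,&\nu=1,\end{cases}
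\qquad\alpha\lambda_p(-1)=-\frac{2(1+\beta)}{1+2\nu\beta}.$$

The imaginary part of $\lambda_p(-\mathrm i)$ is positive. The ratio $-\operatorname{Re}\lambda_p(-\mathrm i)/\operatorname{Im}\lambda_p(-\mathrm i)$ equals $(1+\beta)/(1-\beta)$ for $\nu=0$ and $1+2\beta^2/(1+\beta)$ for $\nu=1$. Both expressions increase strictly, so $\lambda_p(-\mathrm i)$ determines $\beta$ and then $\alpha$. This proves (a).

Next,

$$\lambda_p(-1)-2\operatorname{Re}\lambda_p(-\mathrm i)=\frac{4\nu\beta^3}{\alpha d_\beta(1+2\beta)}.$$

The pair therefore determines whether $\nu\beta>0$. If so, then $\nu=1$. If not, then $\lambda_p=\lambda_{(\alpha,\beta,0)}$. In either case (a) applies, which proves (b).

Part (c) follows from the displayed formulas, $\alpha\mu\le\frac14$, and $0\le\beta/d_\beta\le\frac14$. ∎

### 8.3 Proof of Proposition 1

By Assumptions 2 and 4, $\nabla F$ is Lipschitz with constant $L_1(1+L_3)\le3L$. Put $v_k=\|x_k-x_{k-1}\|$ and $\tilde v_k=\|y_k-y_{k-1}\|\le2v_k+v_{k-1}$.

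Since $A=K_N$, equations (3) and (4) give $u_k=\phi(y_k)-(I-\mathcal K)\phi(y_{k-1})$ for $k\ge1$. Hence, for $k\ge2$,

$$\|u_k-\mathcal Ku_k\|\le2\tilde v_k,\qquad\|s_k-\mathcal Ks_k\|\le L\bigl(\tilde v_k+\|u_k-u_{k-1}\|\bigr)\le L(3\tilde v_k+2\tilde v_{k-1}).$$

By (4) and Assumptions 2 and 4,

$$\|g_k-\nabla F(y_k)\|\le L\|u_k-\mathcal Ku_k\|+2\|s_k-\mathcal Ks_k\|.$$

As $\|y_k-x_k\|\le v_k$, we obtain

$$\|g_k-\nabla F(x_k)\|\le L(19v_k+16v_{k-1}+4v_{k-2}). \tag{17}$$

Smoothness of $F$ and (2) now give

$$F(x_{k+1})-F(x_k)\le-\frac{v_{k+1}^2}\alpha+\frac\beta\alpha v_kv_{k+1}+L(19v_k+16v_{k-1}+4v_{k-2})v_{k+1}+\frac{3L}2v_{k+1}^2.$$

Sum over $k\ge2$ and use $2v_lv_{k+1}\le v_l^2+v_{k+1}^2$. Since $F$ is bounded below, the partial sums of

$$\Bigl(\frac{1-\beta}\alpha-\frac{81}2L\Bigr)\sum_kv_k^2$$

are bounded above. The coefficient is positive, so $v_k\to0$. Then $g_k\to0$ by (2), and $\nabla F(x_k)\to0$ by (17). Strong convexity gives $x_k\to x^*$. ∎
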